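# Compressive Interference Cancellation by a Single Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Davenport, Boufounos, and Baraniuk proved that if a matrix has the restricted isometry property (RIP) of order $2K_S+K_I$, and the span of at most $K_I$ of its columns is projected out, then the remaining columns obey RIP bounds of order $2K_S$ with a smaller lower constant. This note proves their theorem in one step, by minimizing all three terms of the RIP inequality over the interference. Both bounds come out together, with the original constants. That the constants survive was already known, and the shortest earlier proof we know is due to Bandeira, Scheinberg, and Vicente. Ours streamlines it by removing the rank check, the explicit least-squares solution, and the separate argument for the upper bound.

## I. Introduction

### A. Motivation

A compressive sensing (CS) system records everything at its input, wanted or not. If the unwanted part has known support, its contribution to the measurements lies in a known subspace, and an orthogonal projection deletes it. The same projection also acts on the wanted part, so one must show that enough of that part survives.

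The main theorem of Davenport, Boufounos, and Baraniuk [1, Theorem 2] gives this guarantee in terms of the *restricted isometry property* (RIP). Their proof estimates the angle between the compressed signal and the compressed interference. Here we work with distances instead. The RIP controls the distance from a sparse signal to *each* admissible interference vector, so it controls the distance to the *nearest* one. In the measurement space, that distance is the length of the filtered signal.

### B. Applications

The theorem justifies the cancel-then-recover method of [1], in which a sparse signal is reconstructed from filtered measurements and the interference is never estimated. The same inequality underlies recovery with partially known support [2], [3]. It is also a standard tool for orthogonal matching pursuit, where the columns projected out are those already selected [4, Lemma 4].

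### C. Contrast to earlier proofs

Earlier arguments fall into two groups. To compare them, write the RIP constants as $1\pm\delta$.

The first group estimates angles. In [1], a polarization argument shows that orthogonal sparse vectors have nearly orthogonal images. This bounds the energy removed by the projection and gives the lower constant $1-\delta-\delta^2/(1-\delta)$; see also [5]. Chang and Wu sharpened the angle estimate and reached $1-\delta-\delta^2(1-\delta)$ [6, Theorem 4.3].

The second group loses nothing in the constants. An eigenvalue form of the lossless inequality appears in the work of Cai and Wang [7]. The closest predecessor of this note is the short proof of Bandeira, Scheinberg, and Vicente [3, Theorem 4.2]. In the notation of Section III, it has four steps:

1. Check that the interfering columns $\Phi_J$ have full rank.
2. Form the coefficients $-(\Phi_J^*\Phi_J)^{-1}\Phi_J^*\Phi x$ and append them to $x$, so that $\Phi$ maps the resulting vector to $P\Phi x$.
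3. Apply the lower RIP bound to that vector and discard the energy of the appended coefficients.
4. Obtain the upper bound separately, from the RIP at $x$ and the contractivity of $P$.

Our proof replaces these steps with one operation on the two-sided inequality. It constructs no test vector and uses no formula for $P$. The saving is modest, since [3] is already only a few lines long. The proofs are also closely related: the two test vectors of [3] are the points at which our minima are attained.

The underlying principle is classical. Inequalities between norms pass to their quotient norms, and for quadratic forms this is the monotonicity of the Schur complement, or shorted operator, of Krein, Anderson, and Trapp (see [8], [9]). We credit the idea to that theory, but use no result from it.

### D. Contributions

This note *(i)* proves [1, Theorem 2] by a single minimization, under its original hypotheses and with the sharp constants known from [3]; *(ii)* checks the constants on two exactly solvable examples; and *(iii)* observes that the proof applies unchanged to any interference subspace, provided the isometry bounds hold on the signal's translate of that subspace. The contribution is the shorter argument. The inequality itself is not new.

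## II. Compressive Sensing

Let $\Phi$ be a real $M\times N$ matrix, and let $\|u\|_0$ be the number of nonzero entries of $u$. We use the RIP of Candès and Tao [10] in the two-constant form of [1]. Thus $\Phi$ has the RIP of order $K$ with constants $0<a\le b$ if

$$a\|u\|_2^2\le\|\Phi u\|_2^2\le b\|u\|_2^2\qquad\text{whenever }\|u\|_0\le K. \tag{1}$$

The following recovery guarantee explains why such bounds are useful. It plays no part in the proof of the main theorem.

**Theorem 1** (Candès [11]). *Let $A$ have the RIP of order $2K$ with $b/a<1+\sqrt2$. Let $y=Ax+e$, where $\|x\|_0\le K$ and $\|e\|_2\le\epsilon$. Then every minimizer $\widehat x$ of $\|u\|_1$ subject to $\|Au-y\|_2\le\epsilon$ satisfies $\|\widehat x-x\|_2\le C\epsilon$, where $C$ depends only on $a$ and $b$.*

This is the sparse case of [11, Theorem 1.2] applied to $\sqrt{2/(a+b)}\,A$, whose isometry constant is at most $(b-a)/(b+a)<\sqrt2-1$.

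## III. Interference Cancellation by Minimization

Suppose that we observe $y=\Phi(x_S+x_I)$, where the interference $x_I$ is supported on a known index set $J$ and the signal $x_S$ vanishes on $J$. Let $\Phi_J$ consist of the columns of $\Phi$ indexed by $J$. Its range is

$$W=\{\Phi z : z\text{ is supported on }J\}.$$

The filter of [1] is the orthogonal projection $P$ of $\mathbb R^M$ with nullspace $W$, so that $Py=P\Phi x_S$.

We need only the textbook description of an orthogonal projection by distance:

$$\|Pv\|_2^2=\min_{w\in W}\|v-w\|_2^2. \tag{2}$$

Indeed, for $w\in W$, Pythagoras gives $\|v-w\|_2^2=\|Pv\|_2^2+\|v-Pv-w\|_2^2$, and $v-Pv$ belongs to $W$.

**Theorem 2.** *Let $\Phi$ have the RIP of order $2K_S+K_I$ with constants $a,b$, and let $\#J\le K_I$. Then every $x\in\mathbb R^N$ that vanishes on $J$ and has $\|x\|_0\le 2K_S$ satisfies*

$$a\|x\|_2^2\le\|P\Phi x\|_2^2\le b\|x\|_2^2. \tag{3}$$

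*Proof:* For every $z$ supported on $J$ we have $\|x-z\|_0\le 2K_S+K_I$, so

$$a\|x-z\|_2^2\le\|\Phi x-\Phi z\|_2^2\le b\|x-z\|_2^2. \tag{4}$$

Minimize each of the three terms over $z$, which preserves the inequalities. The outer terms are smallest at $z=0$, because $x$ vanishes on $J$, and the middle term has minimum $\|P\Phi x\|_2^2$ by (2). ∎

This contains the full statement of [1, Theorem 2]. That statement concerns $P\Phi_{J^c}\widetilde x$, where $\widetilde x$ is indexed by the complement $J^c$ and $\|\widetilde x\|_0\le 2K_S$. Padding $\widetilde x$ with zeros gives an $x$ of the same norm with $\Phi x=\Phi_{J^c}\widetilde x$. Hence

$$\left(a-\frac{(b-a)^2}{4a}\right)\|\widetilde x\|_2^2\;\le\; a\|\widetilde x\|_2^2\;\le\;\|P\Phi_{J^c}\widetilde x\|_2^2\;\le\; b\|\widetilde x\|_2^2,$$

and the outermost bounds are those of [1].

For recovery, assume in addition that $b/a<1+\sqrt2$ and $\|x_S\|_0\le K_S$, and allow measurement noise $e$ with $\|e\|_2\le\epsilon$. The filtered data are $P\Phi x_S+Pe$, and $\|Pe\|_2\le\epsilon$. Theorem 1 with $A=P\Phi_{J^c}$ then recovers $x_S$ to within $C\epsilon$, however strong the interference is. As in [3], the stricter requirement $b/a\le1.91$ of [1] is not needed.

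## IV. Examples

In both examples, $K_S\ge1$, $\#J=K_I$, and $K=2K_S+K_I<N$.

1) **Orthogonal columns:** Let $\Phi$ be a square diagonal matrix with diagonal entries in $[\sqrt a,\sqrt b]$, where both endpoints occur at indices outside $J$. Then (1) holds, and $P$ fixes every column outside $J$. The corresponding coordinate vectors attain the two bounds in (3). Neither constant can therefore be improved under the hypotheses of Theorem 2.

2) **Correlated columns:** Let the rows of $\Phi$ be an orthonormal basis of the hyperplane $\sum_n u_n=0$. Then

$$\|\Phi u\|_2^2=\min_{c\in\mathbb R}\sum_n(u_n-c)^2=\|u\|_2^2-\frac1N\Big(\sum_n u_n\Big)^2 .$$

By Cauchy–Schwarz, the best constants of order $K$ are $a=(N-K)/N$ and $b=1$. Now put $u=x-z$, with $x$ as in Theorem 2, and minimize over $z$ supported on $J$. This deletes the terms with $n\in J$ from $\sum_n(u_n-c)^2$, so

$$\|P\Phi x\|_2^2=\min_{c\in\mathbb R}\sum_{n\notin J}(x_n-c)^2=\|x\|_2^2-\frac1{N-K_I}\Big(\sum_n x_n\Big)^2 .$$

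The best constants after filtering are $(N-K)/(N-K_I)\ge a$ and $1$, in agreement with (3). By comparison, the lower constant of [1] is nonpositive once $K\ge 2N/3$.

## V. Discussion

Sparsity entered the proof only to justify (4). More generally, let $V$ be any subspace of $\mathbb R^N$, and let $Q$ and $P$ be the orthogonal projections with nullspaces $V$ and $\Phi V$. Suppose that a vector $x$, not necessarily orthogonal to $V$, satisfies (4) for all $z\in V$. Minimizing over $z$, and using the distance formula (2) for both projections, gives

$$a\|Qx\|_2^2\le\|P\Phi x\|_2^2\le b\|Qx\|_2^2 .$$

Thus filtering after measurement preserves the energy of the ideally filtered signal $Qx$, up to the distortion that $\Phi$ already has on $x+V$.

The proof also shows where the loss in [1] comes from. That argument bounds the length of $\Phi x$ and its angle to $W$ separately, and then combines the two worst cases. The filter output depends only on the distance from $\Phi x$ to $W$, which the RIP bounds directly.
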